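\documentclass[english,onecolumn,notitlepage]{revtex4-1}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\BD}{\mathrm{BD}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Iup}{I_{\mathrm{up}}}
\newcommand{\Ilow}{I_{\mathrm{low}}}

\begin{document}
\title{Sharp Pairwise Bounds on Mixture Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The entropy of a mixture rarely has a closed form, and it is often bounded using divergences between pairs of components. Kolchinsky and Tracey obtained a lower bound from the Chernoff $\alpha$-divergence and an upper bound from the Kullback--Leibler divergence, and left open whether these can be improved. We improve both, for arbitrary components and weights, starting from an exact formula for the entropy. Each new bound is strictly tighter except in explicit degenerate cases. As the components approach one another, the new bounds on the entropy of mixing agree to first order, whereas for Gaussians the earlier ones differ by a factor of four. For symmetric location families, our two distance functions give the tightest of all generally valid bounds of this form based on $f$-divergences. We also determine how much pairwise divergences can reveal. For $N$ equally weighted components, they determine the entropy of mixing to within exactly the factor $\ln N/[(N-1)\ln\frac{N}{N-1}]$, and our bounds attain this factor. For arbitrary weights, our upper bound is within a factor $\ln N+6$. Explicit expressions are given for Gaussian and uniform mixtures.
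\end{abstract}
\maketitle

\section{Introduction}

A mixture distribution describes an experiment in two stages: a component is chosen at random, and a sample is then drawn from it. Gaussian mixture models, kernel density estimates, and the outputs of channels with finitely many inputs all have this form.

The entropy of a mixture is needed to compute communication rates, and it appears in learning objectives such as the information bottleneck~\cite{KTW}. It is hard to evaluate even for simple components, because it involves the logarithm of a sum. Sampling gives only noisy estimates. Deterministic schemes of arbitrary accuracy exist for special classes, such as univariate or Gaussian mixtures~\cite{NS,MK}. Bounds that compare the components two at a time are attractive because they apply to any family and need only $N^2$ comparisons for $N$ components.

Kolchinsky and Tracey~\cite{KT} introduced a family of such estimators, indexed by a distance function. They proved that the Chernoff $\alpha$-divergence yields a lower bound and that the Kullback--Leibler [KL] divergence yields an upper bound. These bounds have two weaknesses. The first concerns the \emph{entropy of mixing}, which is the amount by which the mixture entropy exceeds the average component entropy. For nearby Gaussians of equal covariance, their lower bound gives about half of this amount and their upper bound about twice. The second is that the upper bound ignores the overlap of any pair whose KL divergence is infinite. Their paper ends by asking for better bounds, or for a proof of optimality within some class.

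In this paper, we give both. We derive an exact formula for the entropy of mixing in terms of randomly truncated likelihood ratios. The formula yields a distance function that is at least as large as the Chernoff divergence and still gives a lower bound, and one that is at most the KL divergence and still gives an upper bound. These are exact to first order for nearby components, and optimal among $f$-divergences for symmetric location families. The formula also yields a still tighter upper bound, which remains informative when KL divergences are infinite and is strictly better than the KL bound whenever the latter is not exact. Finally, we construct mixtures that have identical pairwise divergences but attain opposite ends of our bounds. This identifies the best approximation factor that any pairwise method can guarantee.

Section~\ref{sec:background} fixes notation and reviews earlier bounds. Section~\ref{sec:main} states and proves our results. Section~\ref{sec:gauss} specializes them to Gaussians, and Section~\ref{sec:mi} applies them to communication channels. Section~\ref{sec:num} evaluates the bounds on two examples whose true entropy is known.

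\section{Background and Definitions}\label{sec:background}

Let $X$ have density $p_X=\sum_{i=1}^N c_ip_i$, where $N\ge2$, $c_i>0$ and $\sum_ic_i=1$. Densities may be taken with respect to any $\sigma$-finite measure. Let $C$ be the component label, so that $\Pr(C=i)=c_i$. When the component entropies are finite,
\[
H(X)=H(X|C)+I,\qquad I:=I(X;C)=\sum_ic_i\int p_i\ln\frac{p_i}{p_X}\,dx ,
\]
where $H(X|C)=\sum_ic_iH(p_i)$. We state all bounds for the entropy of mixing $I$, which always lies in $[0,H(C)]$. Adding $H(X|C)$ turns them into bounds on $H(X)$.

A \emph{distance function} is any $D(p\Vert q)\in[0,\infty]$ with $D(p\Vert p)=0$. The estimator of~\cite{KT} is $\hat H_D=H(X|C)+\hat I_D$, where
\begin{equation}
\hat I_D:=-\sum_ic_i\ln\sum_jc_je^{-D(p_i\Vert p_j)}.\label{eq:est}
\end{equation}
It increases with $D$. Building on~\cite{HO,Hershey}, the main result of~\cite{KT} is that for $\alpha\in[0,1]$,
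\begin{equation}
\hat I_{C_\alpha}\le I\le\hat I_{\KL},\qquad C_\alpha(p\Vert q):=-\ln\int_{p,q>0}p^\alpha q^{1-\alpha}\,dx.\label{eq:KT}
\end{equation}
They also show that the Bhattacharyya distance $\BD:=C_{1/2}$ is the best Chernoff divergence for \emph{symmetric location families}, in which $p_i(x)=b(x-\mu_i)$ with $b$ even.

Several other bounds should be mentioned. Audenaert~\cite{Aud} proved that $I\le H(C)\max_{i,j}\TV(p_i,p_j)$, where $\TV$ is total variation distance. Roga et al.~\cite{RFZ} bounded $I$ above by the von Neumann entropy of the matrix $\sqrt{c_ic_j}\int\sqrt{p_ip_j}\,dx$. Melbourne et al.~\cite{Mel} refined Audenaert's bound by comparing each component with the mixture of all the others. Lower bounds based on the integrals $\int p_ip_j\,dx$ appear in~\cite{Huber,Lee}.

Ding and Ashok~\cite{DA} extended Equation~\eqref{eq:KT} to labels shared by several components. They state their lower bound with a separate $\alpha$ for each label, but we compare only with a common $\alpha$, since separate values can fail. For the equal mixture of the uniform densities on $[0,1]$ and $[0,2]$, taking $\alpha_1\to0$ and $\alpha_2\to1$ gives $\ln\frac43$, while $I=\frac34\ln\frac43$.

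For convex $f$ with $f(1)=0$, the $f$-divergence is $D_f(p\Vert q):=\int_{p>0}pf(q/p)\,dx+f'(\infty)\int_{p=0}q\,dx$. We call two mixtures \emph{pairwise equivalent} if they have the same weights and, for all $i,j$, the ratio $p_j/p_i$ has the same distribution under $p_i$ in both. All $f$-divergences and R\'enyi divergences between corresponding pairs then agree. A bound or estimator is \emph{pairwise} if it takes equal values on pairwise equivalent mixtures. This includes Equation~\eqref{eq:KT} and the bounds of~\cite{Aud,RFZ}.

\section{Estimators Based on Pairwise Likelihood Ratios}\label{sec:main}

\subsection{Overview}

For $\alpha\in(0,1]$, we define the distance function $L_\alpha:=-\ln K_\alpha$, where
\begin{equation}
K_\alpha(p\Vert q):=\int_{0<p\le q}p^\alpha q^{1-\alpha}\,dx+\int_{p>q>0}q\Big(1+\alpha\ln\frac pq\Big)dx.\label{eq:K}
\end{equation}
We abbreviate $K:=K_1$, $L:=L_1$ and $K_{ij}:=K(p_i\Vert p_j)$. Our second distance function is the one-sided KL divergence,
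\begin{equation}
\KL_+(p\Vert q):=\int_{p>q}\Big(p\ln\frac pq-p+q\Big)dx.\label{eq:KLplus}
\end{equation}
Since $\KL(p\Vert q)$ is the integral of the same non-negative function over the whole space,
\begin{equation}
\KL(p\Vert q)=\KL_+(p\Vert q)+1-K(q\Vert p).\label{eq:split}
\end{equation}
The quantities $\KL_+(p\Vert q)$ and $1-K(q\Vert p)$ are the two halves of the known representation of KL divergence by hockey-stick divergences~\cite{SV}.

We also use the overlap curve of each pair and its inverse,
\[
A_{ij}(r):=\int\min\{p_i,p_j/r\}\,dx,\qquad B_{ij}(v):=\sup\{r\in(0,1]:A_{ij}(r)\ge v\},
\]
with $\sup\emptyset=0$. These define two further pairwise estimators,
\begin{align}
\Iup&:=-\sum_ic_i\int_0^1\ln\sum_jc_jB_{ij}(v)\,dv,\label{eq:Iup}\\
\Ilow&:=-\sum_ic_i\sum_j\int_0^1\ln\big(1-c_j+c_jB_{ij}(v)\big)\,dv.\label{eq:Ilow}
\end{align}
The quantity $-\ln B_{ij}(v)$ is the least $t\ge0$ such that $\int(p_i-e^tp_j)_+\,dx\le1-v$. It is a form of the approximate max-divergence used in differential privacy~\cite{DRV}. Thus $\Iup$ is an average of estimators of the form~\eqref{eq:est}.

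We prove three main results. First, for every mixture and every $\alpha\in(0,1]$,
\begin{equation}
\boxed{\;\hat I_{C_\alpha}\le\hat I_{L_\alpha}\le I\le\Iup\le\hat I_{\KL_+}\le\hat I_{\KL}\;}\qquad\text{and}\qquad\Ilow\le I.\label{eq:main}
\end{equation}
The first inequality is strict unless every two components agree almost everywhere on the set where both are positive. The inequality $\hat I_{\KL_+}\le\hat I_{\KL}$ is strict whenever some pair has $0<\KL<\infty$. Moreover, $\Iup<\hat I_{\KL}$ unless $\hat I_{\KL}=I$. The endpoint $\alpha=0$ of Equation~\eqref{eq:KT} is recovered as $\alpha\to0$.

Second, $L$ and $\KL_+$ are optimal among $f$-divergences. Suppose that $D=-\ln(1-D_f)$ is a distance function giving a lower bound for all mixtures, and that $D'=D_{f'}$ gives an upper bound for all mixtures, where $f$ and $f'$ are any two generators. Then for every mixture from a symmetric location family,
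\begin{equation}
\hat I_D\le\hat I_L\le I\le\hat I_{\KL_+}\le\hat I_{D'}.\label{eq:opt}
\end{equation}

Third, our bounds achieve the best possible approximation factor. For equal weights,
\begin{equation}
\Iup\le\rho_N\,\Ilow,\qquad\rho_N:=\frac{\ln N}{(N-1)\ln\frac N{N-1}}\in\Big(\ln N,\ \frac{N\ln N}{N-1}\Big],\label{eq:rho}
\end{equation}
and for every $N$, no pairwise estimator can guarantee a smaller factor. For arbitrary weights,
\begin{equation}
I\le\Iup\le(\ln N+6)\,I.\label{eq:allweights}
\end{equation}

\subsection{An Exact Formula}

Let $\E_i$ indicate expectation when $X\sim p_i$ and $U$ is an independent uniform variable on $(0,1)$. The variable $U$ plays the same role as the random level in slice sampling~\cite{Neal}. Define
\[
S_{ij}:=\frac{p_j(X)}{p_i(X)},\qquad R^\alpha_{ij}:=\min\big\{S_{ij}^{1-\alpha},\,S_{ij}/U\big\},
\]
where $R^\alpha_{ij}=0$ if $S_{ij}=0$. Note that $R^\alpha_{ii}=1$. We show that for every $\alpha\in(0,1]$,
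\begin{equation}
I=-\sum_ic_i\,\E_i\Big[\ln\sum_jc_jR^\alpha_{ij}\Big].\label{eq:exact}
\end{equation}
The expectations are finite, because the inner sum is at least $c_i$ and has mean at most $1$.

Fix $x$ with $p_X(x)>0$, and keep only the indices with $p_j(x)>0$. Write $w_j:=c_jp_j(x)/p_X(x)$ and $a_j:=p_j(x)^\alpha$. If $J$ is drawn from $w$ independently of $U$, then $Ua_J$ has the continuous distribution function
\[
F(y)=\sum_jw_j\min\{1,y/a_j\},\qquad y\ge0.
\]
At $X=x$ and $U=u$, we have
\[
\sum_jc_jR^\alpha_{ij}=\sum_j\frac{c_jp_j(x)}{u\,p_i(x)}\min\Big\{\frac{ua_i}{a_j},1\Big\}=\frac{p_X(x)}{p_i(x)}\cdot\frac{F(ua_i)}{u}.
\]
It follows that
\begin{align*}
-\sum_iw_i\int_0^1\ln\sum_jc_jR^\alpha_{ij}\,du&=\sum_iw_i\ln\frac{p_i(x)}{p_X(x)}-\E[\ln F(Ua_J)]+\E[\ln U]\\
&\stackrel{(a)}{=}\sum_iw_i\ln\frac{p_i(x)}{p_X(x)}.
\end{align*}
Step $(a)$ holds because a continuous distribution function maps its own random variable to a uniform one. Multiplying by $p_X(x)$ and integrating over $x$ gives Equation~\eqref{eq:exact}.

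The case $\alpha=1$ is the most useful, and we write $R_{ij}:=R^1_{ij}=\min\{1,S_{ij}/U\}\in[0,1]$. For $r\in(0,1]$,
\[
\Pr(R_{ij}\ge r)=\E_i[\min\{1,S_{ij}/r\}]=A_{ij}(r).
\]
Since $A_{ij}$ is continuous and non-increasing, $B_{ij}(v)\ge r$ if and only if $A_{ij}(r)\ge v$. Hence $B_{ij}$ is non-increasing, and \emph{$B_{ij}(v)$ has the same distribution as $R_{ij}$ when $v$ is uniform on $(0,1)$}.

\subsection{Lower Bound}

Splitting the integral at $u=s^\alpha$ when $s<1$ gives
\[
g_\alpha(s):=\int_0^1\min\{s^{1-\alpha},s/u\}\,du=\begin{cases}s^{1-\alpha},&s\ge1,\\ s(1-\alpha\ln s),&0<s<1,\end{cases}
\]
and $g_\alpha(0)=0$. Thus $\E_i[R^\alpha_{ij}]=K_\alpha(p_i\Vert p_j)$. As an average of minima of concave functions, $g_\alpha$ is concave, so $1-K_\alpha$ is an $f$-divergence. We now have
\[
I\stackrel{(a)}{\ge}-\sum_ic_i\ln\sum_jc_jK_\alpha(p_i\Vert p_j)=\hat I_{L_\alpha}\stackrel{(b)}{\ge}\hat I_{C_\alpha}.
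\]
In $(a)$, we applied Jensen's inequality to Equation~\eqref{eq:exact}. In $(b)$, we used $1+\alpha\ln(p/q)<(p/q)^\alpha$ for $p>q>0$ in Equation~\eqref{eq:K}. Step $(b)$ is therefore strict exactly when some set $\{p_i>p_j>0\}$ has positive measure.

For the second lower bound, put $y_j:=c_j(1-R_{ij})\in[0,1)$. Then $\sum_jc_jR_{ij}=1-\sum_jy_j\le\prod_j(1-y_j)$, so
\begin{equation}
I\ge-\sum_ic_i\sum_j\E_i\big[\ln(1-c_j+c_jR_{ij})\big]=\Ilow.\label{eq:lowproof}
\end{equation}
Equality holds if, for each $i$, at most one of the $R_{ij}$ is less than $1$ at a time.

\subsection{Upper Bound}

We use a classical fact about sums with given marginals~\cite{MN,Dhaene}. Let $Y_1,\dots,Y_N$ be bounded random variables, and let $b_j$ be non-increasing functions such that $b_j(v)$ is distributed as $Y_j$ for uniform $v$. Then for every continuous convex $\psi$ on an interval containing the values of both sums,
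\[
\E\Big[\psi\Big(\sum_jY_j\Big)\Big]\le\int_0^1\psi\Big(\sum_jb_j(v)\Big)dv.
\]
We also need the identity $\E_i[-\ln R_{ij}]=\KL_+(p_i\Vert p_j)$, which follows from $\int_s^1\ln(u/s)\,du=s-1-\ln s$ for $0<s<1$. This function of $s$, extended by zero for $s\ge1$, is convex, so $\KL_+$ is an $f$-divergence. We then write
\begin{align*}
I&\stackrel{(a)}{\le}-\sum_ic_i\int_0^1\ln\sum_jc_jB_{ij}(v)\,dv=\Iup\\
&\stackrel{(b)}{\le}-\sum_ic_i\ln\sum_jc_j\exp\int_0^1\ln B_{ij}(v)\,dv=\hat I_{\KL_+}\stackrel{(c)}{\le}\hat I_{\KL}.
\end{align*}
Step $(a)$ applies the fact above to Equation~\eqref{eq:exact}, with $Y_j=c_jR_{ij}$ and $\psi=-\ln$ on $[c_i,1]$. It is an equality if, for each $i$, the variables $R_{ij}$ with $j\ne i$ coincide. Step $(b)$ is Jensen's inequality for the convex function $z\mapsto\ln\sum_jc_je^{z_j}$, as in~\cite{KT}, after discarding any terms with $\KL_+=\infty$. Step $(c)$ follows from Equation~\eqref{eq:split}.

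Since $K(q\Vert p)<1$ for $p\ne q$, step $(c)$ is strict if some pair has $0<\KL<\infty$. Suppose instead that every pair has $\KL\in\{0,\infty\}$. If all pairs are identical or have disjoint supports, then $\hat I_{\KL}=I$. Otherwise, some overlapping pair has $e^{-\KL}=0$, while $B_{ij}>0$ on a set of positive measure. Identical pairs have $B_{ij}=1$, so $\Iup<\hat I_{\KL}$. This completes the proof of Equation~\eqref{eq:main} and its strictness conditions.

The estimator $\Iup$ also improves on Audenaert's bound for classical distributions. Bounding $-\ln t$ by its chord on $[c_i,1]$, and using $K_{ij}\ge\int\min\{p_i,p_j\}\,dx$, gives
\[
\Iup\le\sum_ic_i\ln\frac1{c_i}\sum_{j\ne i}\frac{c_j}{1-c_i}(1-K_{ij})\le H(C)\max_{i,j}\TV(p_i,p_j).
\]

\subsection{Estimation in the ``Clustered'' Case}\label{sec:cluster}

The bounds of~\cite{KT} become exact when the components form tight, well-separated groups, and ours inherit this property. We now show that ours also capture the first-order effect of the spread within a group.

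Consider first a single group. For $\lambda\ge1$, Jensen's inequality gives $\sum_jc_jz_j^\lambda\ge(\sum_jc_jz_j)^\lambda$ for $z_j\ge0$, and so $\hat I_{\lambda L}\le\lambda\hat I_L$. Hence
\begin{equation}
\KL_+\le\lambda L\ \text{ on all pairs}\quad\Longrightarrow\quad\hat I_L\le I\le\hat I_{\KL_+}\le\lambda\hat I_L.\label{eq:ratio}
\end{equation}
Suppose that $p_i\le e^\eta p_j$ for all $i,j$. Then $R_{ij}\ge e^{-\eta}$, so $-\ln R_{ij}\le(1-R_{ij})/R_{ij}\le e^\eta(1-R_{ij})$. Taking expectations gives $\KL_+\le e^\eta(1-K)\le e^\eta L$. The ratio of our bounds is therefore at most $e^\eta$, whatever the weights and the number of components.

Now let there be $|G|$ groups with total weights $P_k$. Assume that $\KL_+\le\kappa$ and $\KL_+-L\le\gamma$ within groups, and that $L\ge\beta$ between groups. For $i$ in group $k$, let $t_i\ge P_ke^{-\kappa}$ be the sum of $c_je^{-\KL_+(p_i\Vert p_j)}$ over that group. The $i$th inner sum is at least $t_i$ in $\hat I_{\KL_+}$, and at most $e^\gamma t_i+(1-P_k)e^{-\beta}$ in $\hat I_L$. Since $\gamma\ge0$,
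\begin{equation}
\hat I_{\KL_+}-\hat I_L\le\gamma+\sum_kP_k\ln\Big[1+\frac{1-P_k}{P_k}e^{\kappa-\beta}\Big]\le\gamma+(|G|-1)e^{\kappa-\beta}.\label{eq:cluster}
\end{equation}
In the corresponding estimate of~\cite{KT}, the first term is the largest KL divergence within a group. Here it is the difference $\gamma$, which is at most $(e^\eta-1)\kappa$ when the likelihood ratios within groups are bounded by $e^\eta$.

\subsection{Optimality Among $f$-Divergences}\label{sec:opt}

We construct two pairwise equivalent mixtures, one attaining $\Iup$ and the other attaining $\Ilow$. Fix any densities $p,q$ on a space $\Omega$, and let $0<\epsilon\le1/(2N)$. Take disjoint copies $\Omega_1,\dots,\Omega_N$ of $\Omega$, and a further region $\Omega_0$ of unit volume. (If $\Omega=\mathbb R^d$, these can be placed in slabs of $\mathbb R^{d+1}$.) For $i,k\in\{1,\dots,N\}$, define on $\Omega_k$
\[
p_i^+:=\begin{cases}\epsilon\max\{p,q\},&k=i,\\ \epsilon\min\{p,q\},&k\ne i,\end{cases}\qquad\qquad
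p_i^-:=\begin{cases}\epsilon\min\{p,q\},&k=i,\\ \epsilon\max\{p,q\},&k\ne i.\end{cases}
\]
In each family, the mass assigned so far is at most $1$ and does not depend on $i$. The remainder is spread uniformly on $\Omega_0$. Let $I^+$ and $I^-$ be the two entropies of mixing.

In either family, components $i\ne j$ differ only on $\Omega_i$ and $\Omega_j$. Across the two copies of a point, their values are $(\epsilon p,\epsilon q)$ and $(\epsilon q,\epsilon p)$, in some order. The two mixtures are thus pairwise equivalent, and
\begin{equation}
D_f(p_i^\pm\Vert p_j^\pm)=\epsilon J_f,\qquad J_f:=D_f(p\Vert q)+D_f(q\Vert p).\label{eq:Jf}
\end{equation}
In the first family, the variables $R_{ij}$ with $j\ne i$ coincide: they share one value on $\Omega_i$, and equal $1$ elsewhere. In the second, at most one of them is less than $1$ at any point. By the equality conditions above, for any weights,
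\begin{equation}
I^+=\Iup,\qquad I^-=\Ilow.\label{eq:attain}
\end{equation}
On these mixtures, no pairwise upper bound can be smaller than $\Iup$, and no pairwise lower bound can be larger than $\Ilow$.

Now take equal weights. Let $\nu$ be the sum of the distributions of $1-R$ for the ordered pairs $(p,q)$ and $(q,p)$. Away from zero, $1-R_{ij}$ has distribution $\epsilon\nu$, so
\begin{equation}
\frac{I^+}\epsilon=-\int\ln\Big(1-\frac{N-1}Ny\Big)d\nu(y),\qquad\frac{I^-}\epsilon=-(N-1)\int\ln\Big(1-\frac yN\Big)d\nu(y).\label{eq:Ipm}
\end{equation}

Suppose that $D_f$ gives an upper bound for all mixtures. By Jensen's inequality and Equation~\eqref{eq:Jf}, $I^+\le\hat I_{D_f}\le\epsilon J_f$. Divide by $\epsilon$ and let $N\to\infty$. Monotone convergence gives $J_f\ge-\int\ln(1-y)\,d\nu$, that is,
\begin{equation}
D_f(p\Vert q)+D_f(q\Vert p)\ge\KL_+(p\Vert q)+\KL_+(q\Vert p).\label{eq:optup}
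\end{equation}

Suppose instead that $D=-\ln(1-D_f)$ gives a lower bound for all mixtures. Then $I^-\ge\hat I_D=-\ln(1-\frac{N-1}N\epsilon J_f)\ge\frac{N-1}N\epsilon J_f$. Dominated convergence gives $J_f\le\int y\,d\nu$, that is,
\begin{equation}
e^{-D(p\Vert q)}+e^{-D(q\Vert p)}\ge K(p\Vert q)+K(q\Vert p).\label{eq:optlow}
\end{equation}

Equations~\eqref{eq:optup} and~\eqref{eq:optlow} hold for all $p,q$. In a symmetric location family, the reflection $x\mapsto\mu_i+\mu_j-x$ exchanges $p_i$ and $p_j$, so every $f$-divergence is symmetric on these pairs. The two inequalities then reduce to $D_f\ge\KL_+$ and $D\le L$, which proves Equation~\eqref{eq:opt}. The class of competing lower bounds includes $C_\alpha$ and $L_\alpha$ for all $\alpha\in(0,1)$. Appendix~\ref{app:any} gives limits that apply to completely arbitrary distance functions.

\subsection{The Optimal Approximation Factor}

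We now prove Equation~\eqref{eq:rho}. Let the weights be equal, fix $i$ and $v$, and put $y_j:=1-B_{ij}(v)$. Then
\[
-\ln\Big(1-\frac1N\sum_{j\ne i}y_j\Big)\stackrel{(a)}{\le}-\frac1{N-1}\sum_{j\ne i}\ln\Big(1-\frac{N-1}Ny_j\Big)\stackrel{(b)}{\le}-\rho_N\sum_{j\ne i}\ln\Big(1-\frac{y_j}N\Big).
\]
Step $(a)$ is convexity. For $(b)$, regard $-\ln(1-\frac{N-1}Ny)$ as a function of $z=-\ln(1-y/N)$. It vanishes at $z=0$, and its derivative $(N-1)(N-y)/(N-(N-1)y)$ is non-decreasing. It therefore lies below its chord over $y\in[0,1]$, which has slope $(N-1)\rho_N$. Integrating over $v$ and averaging over $i$ gives $\Iup\le\rho_N\Ilow$. The range stated for $\rho_N$ follows from $\frac1N\le\ln\frac N{N-1}<\frac1{N-1}$.

To see that this factor cannot be lowered, take $p$ and $q$ with disjoint supports in Section~\ref{sec:opt}. Then $\nu$ has mass $2$ at $y=1$, and Equation~\eqref{eq:Ipm} gives
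\[
I^+=2\epsilon\ln N,\qquad I^-=2\epsilon(N-1)\ln\frac N{N-1}.
\]
A pairwise estimator $P$ takes the same value on both mixtures. If it always satisfies $I\le P\le\rho I$, then $I^+\le P\le\rho I^-$, and so $\rho\ge\rho_N$.

For example, $\rho_2=1$, $\rho_3\approx1.35$ and $\rho_{100}\approx4.63$. By contrast, $\hat I_{\KL}=\ln N$ on these mixtures for every $\epsilon$, so $\hat I_{\KL}/I$ is unbounded already for $N=2$. For equal weights, a factor of order $\ln N$ also follows from standard comparisons of KL and Hellinger divergences under a bounded density ratio~\cite{YB}. That argument does not identify the constant, and in general it depends on the smallest weight. Equation~\eqref{eq:allweights}, which has no such dependence, is proved in Appendix~\ref{app:weights}.

\section{Gaussian Mixtures}\label{sec:gauss}

Let $p=\mathcal N(\mu_1,\Sigma)$ and $q=\mathcal N(\mu_2,\Sigma)$, with Mahalanobis distance $\delta$ given by $\delta^2=(\mu_1-\mu_2)^T\Sigma^{-1}(\mu_1-\mu_2)$. Then $\BD=\delta^2/8$ and $\KL=\delta^2/2$. The log ratio $\ell=\ln(p/q)$ is normal with variance $\delta^2$, and has mean $\delta^2/2$ under $p$ and $-\delta^2/2$ under $q$.

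Write $\phi$ and $\Phi$ for the standard normal density and distribution function. Since $K=\Pr_p(\ell\le0)+\Pr_q(\ell>0)+\E_q[\ell_+]$, we obtain
\begin{equation}
K(\delta)=\Big(2-\frac{\delta^2}2\Big)\Phi\Big({-\frac\delta2}\Big)+\delta\,\phi\Big(\frac\delta2\Big),\qquad L(\delta)=-\ln K(\delta),\qquad\KL_+(\delta)=\frac{\delta^2}2-1+K(\delta).\label{eq:gauss}
\end{equation}
The new distances thus cost essentially the same to compute as the old ones. The overlap curve is $A(e^{-t})=\Phi(t/\delta-\delta/2)+e^t\Phi(-t/\delta-\delta/2)$, a formula familiar from the Gaussian mechanism in differential privacy~\cite{BW}.

Differentiating Equation~\eqref{eq:gauss} gives $K'(\delta)=-\delta\,\Phi(-\delta/2)$. Both bounds are therefore continuously differentiable in the means, and
\[
1-K(\delta)=\int_0^\delta t\,\Phi(-t/2)\,dt,\qquad\KL_+(\delta)=\int_0^\delta t\,\Phi(t/2)\,dt.
\]
Suppose that all components have covariance $\Sigma$ and that all distances are at most $\Delta$. Using $L\ge1-K$ in Equation~\eqref{eq:ratio} gives
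\[
\hat I_{\KL_+}\le\frac{\Phi(\Delta/2)}{\Phi(-\Delta/2)}\,\hat I_L=(1+O(\Delta))\,\hat I_L,
\]
uniformly in the dimension, the weights and $N$. The ratio $\hat I_{\KL}/\hat I_{\BD}$ instead tends to $4$ as $\Delta\to0$. For clustered mixtures whose groups have diameter at most $\Delta$, we may take $\gamma=\Delta^3/(3\sqrt{2\pi})$ in Equation~\eqref{eq:cluster}, in place of the term $\Delta^2/2$ in~\cite{KT}. For distant pairs, $L(\delta)=\BD+\ln\delta+O(1)$.

For unequal covariances, our distances reduce to one-dimensional integrals of the Chernoff coefficient. We have $K_\alpha=\int_{p,q>0}q\,k_\alpha(\ell)\,dx$, where $k_\alpha(\ell)=e^{\alpha\ell}$ for $\ell\le0$ and $k_\alpha(\ell)=1+\alpha\ell$ for $\ell>0$. The two-sided Laplace transform of $k_\alpha$ is $\alpha^2/(z^2(\alpha-z))$ for $0<\mathrm{Re}\,z<\alpha$. It is absolutely integrable on vertical lines, so inversion and Fubini's theorem give
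\[
K_\alpha(p\Vert q)=\frac1{2\pi}\int_{-\infty}^\infty\frac{\alpha^2}{z^2(\alpha-z)}\Big(\int_{p,q>0}p^zq^{1-z}\,dx\Big)dt,\qquad z=\frac\alpha2+\mathrm it.
\]
The same argument gives $A(r)$, with the kernel $r^{z-1}/(z(1-z))$ on the line $z=\frac12+\mathrm it$. For Gaussians, the inner integral is the analytic continuation of the usual closed form for $e^{-C_\alpha}$. Equation~\eqref{eq:split} then gives $\KL_+$.

\section{Estimating Mutual Information}\label{sec:mi}

Suppose that the input $Z$ of a channel is a mixture with label $C$. As observed in~\cite{KT}, the output $X$ is then a mixture with the same weights. When the entropies are finite,
\[
I(X;Z)=I(X;C)+H(X|C)-H(X|Z).
\]
Applying Equation~\eqref{eq:main} to the output components therefore tightens both of their bounds on $I(X;Z)$. For input components $\mathcal N(\mu_i,\Sigma)$ and additive noise $\mathcal N(0,\Sigma')$, the last two terms contribute $\frac12\ln(|\Sigma+\Sigma'|/|\Sigma'|)$, and Equation~\eqref{eq:gauss} applies with covariance $\Sigma+\Sigma'$.

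When the input takes finitely many values, we may set $Z=C$. The equality conditions of Section~\ref{sec:main} show that $\Ilow=\Iup=I$ for every binary-input channel. They also show that $\Iup=I$ whenever, at each output, all inputs other than a most likely one have equal likelihood. This covers the $N$-ary erasure channel, and the $N$-ary symmetric channel whose correct output is the most likely one, under every input distribution.

\section{Numerical Results}\label{sec:num}

We consider two limits in which $I$ can be found exactly. All values below come from closed-form expressions, and no sampling is involved.

\subsection{Mixture of Gaussians}

Take $N$ equally weighted Gaussians in $\mathbb R^N$, with identity covariance and means $\delta e_i/\sqrt2$, so that all pairs are at distance $\delta$. With $p_0$ the standard Gaussian, $I=\delta^2/4-\KL(p_X\Vert p_0)$. The last term is at most $\chi^2(p_X\Vert p_0)=(e^{\delta^2/2}-1)/N$. As $N\to\infty$, we therefore have $I\to\delta^2/4$, while $\hat I_D\to D$ for each distance function. The limiting values, in nats, are as follows.
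\begin{center}
\begin{tabular}{c|ccccc}
$\delta$&$\hat I_{\BD}$&$\hat I_L$&$I$&$\hat I_{\KL_+}$&$\hat I_{\KL}$\\ \hline
0.2&0.0050&0.0095&0.0100&0.0105&0.0200\\
0.5&0.0313&0.0558&0.0625&0.0708&0.1250\\
1&0.125&0.205&0.250&0.315&0.500\\
2&0.500&0.726&1.000&1.484&2.000\\
4&2.00&2.53&4.00&7.08&8.00
\end{tabular}
\end{center}
The relative gain is largest for overlapping components. The interval between the bounds shrinks about fifteen-fold at $\delta=0.2$, and by about a quarter at $\delta=4$.

\subsection{Mixture of Uniforms}

For distinct uniform components of equal volume $V$, all KL divergences are infinite, and $\hat I_{\KL}=H(C)$ regardless of the overlaps~\cite{KT}. If $V_{i\cap j}$ is the volume of overlap, then $A_{ij}\equiv V_{i\cap j}/V$, and
\[
\Iup=-\sum_ic_i\int_0^1\ln\sum_{j:\,V_{i\cap j}\ge vV}c_j\,dv.
\]

As an example, take $N$ equally weighted unit intervals with left endpoints $ka/N$, where $k=0,\dots,N-1$ and $0<a\le1$. As $N\to\infty$, the mixture tends to a trapezoidal density and $I\to a/2$. The fraction of endpoints within distance $at$ of a given one is at least $t$ for $t\le1$, so dominated convergence gives
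\[
\Iup\to-a\int_0^1\!\!\int_0^1\ln\big(\min\{1,m+t\}-\max\{0,m-t\}\big)\,dt\,dm=\frac{5a}8.
\]
The new upper bound is thus $25\%$ above the true value. The KL bound equals $\ln N$, and the total variation bounds of~\cite{Aud,Mel} are at least $\frac a2\ln N$, so all three diverge.

\section{Discussion}

We have tightened both of the bounds of Kolchinsky and Tracey, with no assumptions on the components. Within their family of estimators, $L$ and $\KL_+$ can be substituted directly for the Bhattacharyya and KL distances in symmetric location families, where they are the best generally valid choices among $f$-divergences. Beyond that family, $\Iup$ and $\Ilow$ achieve the best worst-case factor available to any pairwise method for equal weights.

Our optimality statements concern bounds that hold for all component distributions. Methods that exploit a particular family, or that compare more than two components at once, can do better on particular mixtures. We also have not shown that $\Iup$ is the best pairwise upper bound on every individual mixture.

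Two questions remain. One is whether the factor $\rho_N$ can be achieved for all weights. Equations~\eqref{eq:rho} and~\eqref{eq:allweights} show that the best factor over all weights exceeds $\rho_N$ by less than $6$. The other is to describe all $f$-divergences that give valid bounds, since Equations~\eqref{eq:optup} and~\eqref{eq:optlow} constrain only the sum over the two orderings of a pair.

\appendix

\section{For Arbitrary Weights, $\Iup\le(\ln N+6)I$}\label{app:weights}

For $N=2$ we have $\Iup=I$, so let $N\ge3$, and put $\Lambda:=\frac N{N-1}\ln N$. If $c_i\ge1/N$, set $m_i:=0$ and $\psi_i:=0$. If $c_i<1/N$, set $m_i:=1+\ln\frac1{Nc_i}$ and
\[
\psi_i(t):=\begin{cases}\ln_+\frac1{Nt},&t\ge c_i,\\ m_i-t/c_i,&0\le t<c_i,\end{cases}
\]
where $\ln_+:=\max\{\ln,0\}$. The second branch is the tangent to the first at $t=c_i$. In all cases, $\psi_i$ is convex and $\psi_i(t)\le\min\{m_i,\ln_+\frac1{Nt}\}$.

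For $t\in[c_i,1]$, we have
\[
-\ln t\le\Lambda(1-t)+\psi_i(t).
\]
For $t\ge1/N$, this is the chord bound for $-\ln$ on $[1/N,1]$. For $t<1/N$, it follows from $\ln N\le\Lambda(1-t)$. Substituting $t=\sum_jc_jB_{ij}(v)$ and using the convexity of $\psi_i$ gives
\begin{equation}
\Iup\le\Lambda\sum_{i,j}c_ic_j(1-K_{ij})+\sum_{i,j}c_ic_j\E_i[\psi_i(R_{ij})].\label{eq:two}
\end{equation}
The first sum is at most $\hat I_L\le I$, because $1-t\le-\ln t$.

To bound the second sum, define $h_j:=p_j/p_X$, $k(t):=t\ln t-t+1\ge0$, and $\mathcal E:=\sum_jc_jk(h_j)$. Since $\sum_jc_jh_j=1$, we have $\mathcal E=\sum_jc_jh_j\ln h_j$ and $\int p_X\mathcal E\,dx=I$. After the change of variables $a=uh_i$, the second sum becomes $\int p_XT\,dx$, where
\[
T:=\sum_{i,j}c_ic_j\int_0^{h_i}\psi_i\big(\min\{1,h_j/a\}\big)\,da.
\]
If $h_j\ge1/N$, the integrand is at most $\ln_+\frac a{Nh_j}\le\ln_+a$, so the integral is at most $k(h_i)$. Otherwise, the integral is at most $m_ih_i$. Let $\tau$ be the total weight of the indices $j$ with $h_j<1/N$. Then
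\begin{align*}
T&\le(1-\tau)\mathcal E+\tau\sum_ic_ih_im_i\\
&\stackrel{(a)}{\le}\mathcal E+\tau\ln\sum_ic_ie^{m_i}\stackrel{(b)}{\le}\mathcal E+\tau\ln(1+e)\stackrel{(c)}{\le}5.4\,\mathcal E.
\end{align*}
Step $(a)$ is the Gibbs variational inequality, $\sum_ic_ih_im_i\le\mathcal E+\ln\sum_ic_ie^{m_i}$. In $(b)$, we used that $c_ie^{m_i}$ equals either $c_i$ or $e/N$. In $(c)$, we used $\ln(1+e)<1.32$ and $\mathcal E\ge\tau k(1/3)\ge0.3\,\tau$, which holds because $k$ decreases on $[0,1]$.

Equation~\eqref{eq:two} now gives $\Iup\le(\Lambda+5.4)I$. Finally, $\Lambda-\ln N=\frac{\ln N}{N-1}<0.55$ for $N\ge3$, which proves Equation~\eqref{eq:allweights}.

\section{Arbitrary Distance Functions Gain Less Than One Nat}\label{app:any}

Let $D$ be any distance function that gives an upper bound for all mixtures. Mix $p$ and $q$ with weights $\epsilon$ and $1-\epsilon$, and keep only the $q$ term of each inner sum in Equation~\eqref{eq:est}. This gives
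\[
\epsilon\,\KL\big(p\,\Vert\,\epsilon p+(1-\epsilon)q\big)\le I\le\hat I_D\le\epsilon D(p\Vert q)-\ln(1-\epsilon).
\]
Divide by $\epsilon$ and let $\epsilon\to0$. Lower semicontinuity of the KL divergence yields $\KL(p\Vert q)\le D(p\Vert q)+1$. By Equation~\eqref{eq:split},
\[
\KL_+(p\Vert q)\le D(p\Vert q)+K(q\Vert p).
\]
Thus no valid distance falls below $\KL_+$ by more than $K(q\Vert p)$. This is less than $1$ for $p\ne q$, and for Gaussians of equal covariance it decays exponentially in $\delta^2$.

Now let $D$ give a lower bound for all mixtures, and mix $p=p_1$ and $q=p_2$ with equal weights. By Equation~\eqref{eq:exact} and the inequalities $r\ln2\le\ln(1+r)\le r$ on $[0,1]$,
\begin{align*}
e^{-D(p\Vert q)}+e^{-D(q\Vert p)}&\ge2(\ln2-\hat I_D)\ge2(\ln2-I)\\
&=\E_1[\ln(1+R_{12})]+\E_2[\ln(1+R_{21})]\ge\big(K(p\Vert q)+K(q\Vert p)\big)\ln2.
\end{align*}
On a symmetric location family, every valid symmetric distance therefore satisfies $D\le L-\ln\ln2\le L+0.37$. The Bhattacharyya distance has no such guarantee, since $L-\BD$ is unbounded for Gaussians.

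\end{document}
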